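# Quantum Lipschitz Bandits with Imprecise Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum reward oracles reduce the regret of Lipschitz bandits from $\tilde O(T^{(d+1)/(d+2)})$ to $\tilde O(T^{d/(d+1)})$, both for bounded noise and for noise of bounded variance (Yi, Kang, and Li 2026). The known algorithms rely on hitting exactly the same point of a continuum polynomially many times. We ask what remains of the speedup when every play may miss its target by a distance $\eta$, and determine the minimax regret up to logarithmic factors. Let $\kappa$ bound the infidelity between the reward states of arms within distance $2\eta$. For bounded noise the regret is
$$\tilde\Theta\big(T^{\frac d{d+1}}+\kappa^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+\eta T\big).$$
In particular, if the outcome distribution is Lipschitz in total variation, imprecision costs only the unavoidable $\eta T$, even when no oracle is ever called twice. For bounded variance, any $\eta>0$ removes the worst-case speedup entirely. We also find the rate for every intermediate moment assumption. The main tool is a mean estimator in which the bias of an imperfect uncomputation is cancelled exactly by a swap test.

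## 1 Introduction

In a Lipschitz bandit, the learner chooses arms from a metric space on which the expected reward is Lipschitz. The arm may be a dose, a position or a control voltage, and such quantities are set with limited accuracy. This hardly matters to a classical learner. An error of size $\eta$ changes each mean by at most $\eta$ and adds $O(\eta T)$ regret.

Yi, Kang, and Li (2026) introduced quantum Lipschitz bandits. Their algorithms Q-LAE and Q-Zooming have regret $\tilde O(T^{d_z/(d_z+1)})$, where $d_z$ is the zooming dimension. Both use quantum Monte Carlo (QMC), which reaches accuracy $\epsilon$ by alternating one arm's oracle with its exact inverse about $1/\epsilon$ times. The Lipschitz condition constrains only the means, so it does not ensure that one arm's oracle undoes that of its neighbour. This raises a question specific to continuous arms: *does the quantum speedup survive if the learner can never hit the same arm twice?*

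Our contributions are as follows.

- We give a mean estimator that pairs calls to different oracles. Its signal has the correct sign however different the oracles are. For bounded noise it uses $\tilde O(1/\epsilon+\kappa/\epsilon^2)$ calls, without knowing $\kappa$.
- We combine it with zooming to obtain *Q-Echo*, which works in any compact doubling space and for noise with a bounded $q$-th moment, $2\le q\le\infty$.
- We prove matching lower bounds against learners with unrestricted quantum memory. They separate the two noise assumptions of Yi et al., for which exact arms give the same guarantee up to logarithms.

**Table 1:** Regret on $[0,1]^d$, up to logarithmic factors. Here $p=q/(q-1)$. The last three rows are the minimax rates of Corollary 5.3.

| Setting | Noise | Regret |
|---|---|---|
| Classical (Kleinberg et al. 2019) | bounded | $T^{\frac{d+1}{d+2}}$ |
| Quantum, exact arms (Yi et al. 2026) | bounded, or bounded variance | $T^{\frac d{d+1}}$ |
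| Quantum, imprecise arms | bounded | $T^{\frac d{d+1}}+\kappa^{\frac1{d+2}}T^{\frac{d+1}{d+2}}+\eta T$ |
| Quantum, imprecise arms | bounded $q$-th moment | $T^{1-\frac1{d+p}}+\kappa^{\frac{1-2/q}{d+2}}T^{\frac{d+1}{d+2}}+\eta T$ |
| Quantum, imprecise arms | bounded variance | $T^{\frac{d+1}{d+2}}+\eta T$ |

## 2 Related Work

Wan et al. (2023) brought QMC (Montanaro 2015) to regret minimization. Liu, Li, and Lui (2026) proved tight bounds for finitely many arms, and Wu, Tan, and Wang (2026) treated moments of order at most two. These works allow each oracle to be repeated exactly. Buchholz, Kübler, and Schölkopf (2025) showed that internal randomness in the oracles can remove the quantum advantage.

Two works are closest to ours. Hu, Chakraborty, and Chen (2026) let oracles drift, assuming that the whole unitary is Lipschitz in the mean. Their hybrid argument preserves accuracy $\epsilon$ under fluctuations of $O(\epsilon)$ in operator norm, which requires $\kappa=O(\epsilon^2)$. We retain the full speedup for $\kappa=O(\epsilon)$, remain unbiased in sign for larger $\kappa$, and assume nothing about the rest of the unitary.

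Hu et al. (2024) estimate the common mean of different oracles. Their speedup needs $\Omega(\log(1/\epsilon))$ calls to *each* oracle. With one call each and bounded variance, they rule out a speedup for algorithms with small workspace, by varying the oracles' action away from the initial state. Theorem 5.2 uses this idea, with a different proof that needs no restriction on workspace.

Our estimator draws on known circuits. With exact repetitions, a mean can be converted into a phase (Gilyén, Arunachalam, and Wiebe 2019; Oshio, Wada, and Yamamoto 2025). Echo verification (O'Brien et al. 2021) and virtual distillation (Huggins et al. 2021; Koczor 2021) use uncomputation and swap tests to measure quantities quadratic in a state. Lin, Li, and Yuan (2026) use swap tests to remove noise-induced bias in metrology. Our contribution is a mixture of the two circuits in which the quadratic terms cancel for every pair of states while the signal accumulates coherently.

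## 3 Problem Setting and Preliminaries

### 3.1 Lipschitz Bandits

Let $(X,\mathcal D)$ be a compact doubling metric space of diameter at most $1$, with closed balls $\mathcal B(x,r)$. The mean reward $\mu:X\to[0,1]$ is $1$-Lipschitz. Write $\mu^*=\max\mu$ and $\Delta_x=\mu^*-\mu(x)$.

**Zooming dimension.** Let $N_z(r)$ be the least number of balls of radius $r/3$ covering $X_r=\{x:r\le\Delta_x<2r\}$. Throughout, $d_z\ge0$ and $C_z$ satisfy $N_z(r)\le C_zr^{-d_z}$ for all $r\in(0,1]$.

**Noise.** For a known $q\in[2,\infty]$, the reward $y$ of every arm satisfies $\|y-\mu(x)\|_{L^q}\le1$. Thus $q=\infty$ is bounded noise and $q=2$ is bounded variance. Put
$$p=\frac q{q-1}\in[1,2],\qquad \nu=1-\frac2q=\frac2p-1 .$$

### 3.2 Quantum Computation

A register $Q$ has a basis indexed by a finite set $\Omega$ of outcomes. An outcome $\omega$ comprises both the sample point and its reward, so the reward $y(\omega)$ is a known function. The oracle of arm $x$ is a unitary with
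$$\mathcal O_x|0\rangle=|\psi_x\rangle=\sum_{\omega}\sqrt{P_x(\omega)}\,|\omega\rangle .$$
Its action on the other inputs is arbitrary.

A learner has a classical random seed and a finite quantum memory of any size. Between calls it may apply any channels and finite-outcome measurements. It chooses arms from its classical record.

### 3.3 Imprecise Arms

In round $t$ the learner *requests* an arm $\tilde x_t$, and the environment *plays* some $x_t\in\mathcal B(\tilde x_t,\eta)$. The played arm may be any measurable function of $\tilde x_1,\dots,\tilde x_t$ and the environment's private randomness. The learner then makes one call to $\mathcal O_{x_t}$ or $\mathcal O_{x_t}^\dagger$, possibly controlled. It knows $\eta$ but does not see $x_t$. The regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$.

**Definition 3.1.** An instance has *mismatch at most* $\kappa\in[0,1]$ if $|\langle\psi_x|\psi_{x'}\rangle|^2\ge1-\kappa$ whenever $\mathcal D(x,x')\le2\eta$. It is *TV-Lipschitz* if $\mathrm{TV}(P_x,P_{x'})\le\mathcal D(x,x')$ for all $x,x'$.

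Bernoulli rewards with $\Omega=\{0,1\}$ are TV-Lipschitz. Since $\sum_\omega\sqrt{P_x(\omega)P_{x'}(\omega)}\ge1-\mathrm{TV}(P_x,P_{x'})$, a TV-Lipschitz instance has mismatch at most $\min\{1,4\eta\}$.

## 4 Quantum Echo Algorithm

The basic task is to compare $\mu(x)$ with a threshold $\tau\in[0,1]$. We accumulate the difference in the phase of one *probe* qubit over $L$ blocks of two rounds each. All other registers are discarded after each block.

Split the rescaled reward into a bounded part and a tail:
$$g=\frac{y-\tau}{2L^{1/q}},\qquad g_0=g\,\mathbf 1\{|g|\le1\},\qquad g_1=g-g_0 .$$
For bounded noise, $g_1=0$ almost surely. Regard $g_0$ as a diagonal operator on $Q$, adjoin an ancilla qubit in state $|0\rangle$, and set
$$Z=g_0\otimes\sigma_z+\sqrt{1-g_0^2}\otimes\sigma_x .$$
Then $Z=Z^\dagger$ and $Z^2=I$, and the expectation of $Z$ in $|\psi_x\rangle|0\rangle$ is $\mathbb E_xg_0$. To *kick* the probe by a unit complex number $\zeta$ is to apply $\mathrm{diag}(1,\zeta)$ to it.

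**Algorithm 1: $\mathrm{Run}(x,\tau,L)$**

1. Prepare the probe in $(|0\rangle+|1\rangle)/\sqrt2$ and set $W\leftarrow1$.
2. Repeat $L$ times: request $x$ twice, and use the two calls in one of three ways, chosen independently at random.
   - **Echo** (probability $1/6$). Prepare a register with the first call. Apply $e^{i\pi Z/4}$ if the probe is $1$ and $e^{-i\pi Z/4}$ if it is $0$. Make the second call as an inverse. Measure whether the register and ancilla are back in $|0\rangle|0\rangle$. If not, kick by $-1$.
   - **Swap** (probability $4/6$). Prepare two registers, each with its ancilla. Measure whether the pair is symmetric or antisymmetric under exchange. If it is antisymmetric, measure $Z$ on both, obtaining $z,z'\in\{\pm1\}$, and kick by $i^{(z+z')/2}$.
   - **Tail** (probability $1/6$). Ignore the first call and sample a reward with the second. With $\zeta=1+ig_1$, kick by $\zeta/|\zeta|$ and set $W\leftarrow|\zeta|W$.
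3. Measure $\sigma_y$ on the probe and output $W$ times the result.

Let $\rho$ be the state of the probe given the classical record.

**Lemma 4.1.** *Suppose a block plays the arms $x_1,x_2$, and let $\alpha=(\mu(x_2)-\tau)/(2L^{1/q})$. The block multiplies $\langle1|\,\mathbb E[W\rho]\,|0\rangle$ by a number $\lambda$ satisfying*
$$\operatorname{Im}\lambda=\frac\alpha6,\qquad \max\Big\{\frac13,\ 1-\kappa-\frac{\alpha^2}2-\frac1{2L}\Big\}\le\operatorname{Re}\lambda\le1 .$$

The first identity is exact for every pair of oracles, so mismatch can weaken the signal but cannot reverse it. The echo alone lacks this property. Suppose the two states share a component with $\langle Z\rangle=0$ and have orthogonal remainders of weight $h$ on which $Z=1$. The true signal is $h$, but the echo reports $-h$. The swap blocks supply the missing $2h$.

The outer loop is the zooming rule of Kleinberg, Slivkins, and Upfal (2019), in the staged form of Yi et al. Each active arm carries an interval $[\ell(x),\ell(x)+w(x)]$ for its mean. To adapt to $\kappa$, we try shorter and shorter runs until one yields a significant signal. Let $c_0=10^{-4}$, let $\Lambda=\ln(eT/\delta)$, and let $G$ be the least odd integer that is at least $8\Lambda$.

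**Algorithm 2: Q-Echo**

Start with no active arms, and repeat the following stage until round $T$.

1. *Activation.* If some arm lies outside all active balls $\mathcal B(x,w(x))$, activate one such arm with $\ell=0$ and $w=1$.
2. *Selection.* Choose an active $x$ maximizing $\ell(x)+2w(x)$, and write $\ell,w$ for its values. If $w<12\eta$, request $x$ in all remaining rounds.
3. *Refinement.* Let $L_0$ be the largest power of two not exceeding $w^{-p}$, except that $L_0=1$ if $q=2$. For $L=L_0,L_0/2,\dots,1$:
   - Put $\beta=wL^{1/p}\le1$.
   - For $k=1,2$, perform a *batch* of $G$ groups, each consisting of $\lceil32/(c_0\beta)^2\rceil$ executions of $\mathrm{Run}(x,\ell+kw/3,L)$. Let $m_k$ be the median of the group averages.
   - If $m_1>c_0\beta/2$, replace the interval by $[\ell+w/4,\ell+w]$ and end the stage.
   - Otherwise, if $m_2<-c_0\beta/2$, replace it by $[\ell,\ell+3w/4]$ and end the stage.

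### 4.1 Regret Analysis

The algorithm uses neither $\kappa$ nor $d_z$. Lemma 4.1 and the following results are proved in Appendix A.

**Theorem 4.2.** *Suppose $d_z+p>1$. For every instance with mismatch at most $\kappa$ and every environment of Section 3.3, with probability at least $1-\delta$, Q-Echo satisfies*
$$R(T)=O\Big(T\,(\Lambda/T)^{\frac1{d_z+p}}+T\,(\kappa^\nu\Lambda/T)^{\frac1{d_z+2}}+\eta T\Big).$$
*The constant depends only on $q$, $d_z$, $C_z$ and the doubling constant. In the remaining case, $d_z=0$ and $p=1$, the first term becomes $\Lambda\log(eT)$.*

**Corollary 4.3.** *For TV-Lipschitz instances with bounded noise and $d_z>0$, with probability at least $1-\delta$,*
$$R(T)=O\big(T^{\frac{d_z}{d_z+1}}\Lambda^{\frac1{d_z+1}}+\eta T\big).$$

The first term is the bound of Q-Zooming for exact arms, including its logarithmic factor.

## 5 Regret Lower Bounds

Let $X=[0,1]^d$ with the sup norm and let $0<\eta\le1/4$. Take $x_t$ uniform on $\mathcal B(\tilde x_t,\eta)$, with fresh randomness in each round. The results below hold for every learner, even one that is shown $x_t$. The register $Q$ has $O(\log(eT))$ qubits, and $c>0$ depends only on $d$. Proofs are in Appendix B.

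**Theorem 5.1.** *If $T^{-p/(d+p)}\le\kappa\le1$, there is an instance with $\|\mathcal O_x-\mathcal O_{x'}\|\le\sqrt\kappa$ for all $x,x'$, and hence with mismatch at most $\kappa$, on which*
$$\mathbb ER(T)\ge c\,\kappa^{\frac\nu{d+2}}\,T^{\frac{d+1}{d+2}} .$$

**Theorem 5.2.** *There is a TV-Lipschitz instance on which $\mathbb ER(T)\ge c\,T^{1-\frac1{d+p}}$.*

Neither bound weakens as $\eta\to0$. For bounded variance, Theorem 5.2 gives the classical rate.

**Corollary 5.3.** *For $q\in[2,\infty]$ and $4\eta\le\kappa\le1$, the minimax expected regret over instances with mismatch at most $\kappa$ is*
$$\tilde\Theta\Big(T^{1-\frac1{d+p}}+\kappa^{\frac\nu{d+2}}T^{\frac{d+1}{d+2}}+\eta T\Big).$$

## 6 Discussion

**Comparison of the two noise models.** For bounded noise, the rate $T^{d/(d+1)}$ survives in Corollary 5.3 exactly when $\kappa=\tilde O(T^{-1/(d+1)})$. For bounded variance, the learner must also detect rare large rewards. With exact arms, amplitude amplification does this quadratically faster than sampling. Theorem 5.2 shows that preparing and testing the reward state, with a different oracle each time, cannot replace it.

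**Limitations.** The environment may react to requests but not to the learner's private choice of block. The learner's own gates are noiseless, and we report no experiments. Optimality is proved in the minimax sense on the cube. Finally, Theorem 5.2 uses the freedom of $\mathcal O_x$ away from $|0\rangle$. If nearby oracles are within $\sqrt\kappa$ in operator norm, Theorem 5.1 still applies, but we do not determine the rate for $q<\infty$ and $\kappa<T^{-p/(d+p)}$.

## References

- Bennett, Bernstein, Brassard, and Vazirani. 1997. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*
- Buchholz, Kübler, and Schölkopf. 2025. Multi-armed bandits and quantum channel oracles. *Quantum.*
- Fujiwara and Imai. 2008. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A.*
- Gilyén, Arunachalam, and Wiebe. 2019. Optimizing quantum optimization algorithms via faster quantum gradient computation. *SODA.*
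- Hu, Chakraborty, and Chen. 2026. Non-stationary quantum bandits under a variation budget. arXiv:2612.36392.
- Hu, Li, Wang, Xue, Zhang, and Zhong. 2024. Quantum non-identical mean estimation: efficient algorithms and fundamental limits. arXiv:2405.12838.
- Huggins et al. 2021. Virtual distillation for quantum error mitigation. *Phys. Rev. X.*
- Kleinberg, Slivkins, and Upfal. 2019. Bandits and experts in metric spaces. *J. ACM.*
- Koczor. 2021. Exponential error suppression for near-term quantum devices. *Phys. Rev. X.*
- Lin, Li, and Yuan. 2026. Complementing quantum error correction in quantum metrology via swap test. arXiv:2605.23792.
- Liu, Li, and Lui. 2026. Quantum multi-armed bandits and linear bandits: lower bounds and algorithms. arXiv:2608.14319.
- Montanaro. 2015. Quantum speedup of Monte Carlo methods. *Proc. R. Soc. A.*
- O'Brien et al. 2021. Error mitigation via verified phase estimation. *PRX Quantum.*
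- Oshio, Wada, and Yamamoto. 2025. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121.
- Wan, Zhang, Li, Zhang, and Sun. 2023. Quantum multi-armed bandits and stochastic linear bandits enjoy logarithmic regrets. *AAAI.*
- Wu, Tan, and Wang. 2026. Quantum heavy-tailed bandits: improved dimension dependence and lower bounds. arXiv:2612.43546.
- Yi, Kang, and Li. 2026. Quantum Lipschitz bandits. *AAAI.* arXiv:2504.02251.

## Appendix A: Analysis of Q-Echo

Since $\|y-\tau\|_{L^q}\le2$, every arm satisfies
$$\mathbb Eg_1^2\le1/L.\tag{1}$$
Indeed, $g_1^2\le|g|^q$ for $q<\infty$, and $g_1=0$ almost surely for $q=\infty$.

### A.1 Analysis of Lemma 4.1

*Proof.* Let $|\phi_k\rangle=|\psi_{x_k}\rangle|0\rangle$ and put
$$a_k=\langle\phi_k|Z|\phi_k\rangle,\qquad s=\langle\phi_2|\phi_1\rangle,\qquad b=\langle\phi_2|Z|\phi_1\rangle .$$
Each type of block acts linearly on $\mathbb E[W\rho]$, through operations that are diagonal on the probe. It therefore multiplies the $(1,0)$ entry by a scalar.

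*Echo.* The inverse call followed by the measurement amounts to measuring $\Pi=|\phi_2\rangle\langle\phi_2|$. The outcome $I-\Pi$ receives the sign $-1$, so the multiplier is
$$\lambda_E=\langle\phi_1|e^{i\pi Z/4}(2\Pi-I)e^{i\pi Z/4}|\phi_1\rangle .$$
Using $e^{i\pi Z/4}=(I+iZ)/\sqrt2$ and $e^{i\pi Z/2}=iZ$, we get
$$\lambda_E=(\bar s+i\bar b)(s+ib)-ia_1=|s|^2-|b|^2+i\big(2\operatorname{Re}(\bar sb)-a_1\big).$$

*Swap.* Let $S$ exchange the two registers, and let $\bar Z=(Z\otimes I+I\otimes Z)/2$, which commutes with $S$. For $k\in\{-1,0,1\}$ we have $\operatorname{Im}i^k=k$ and $\operatorname{Re}i^k\ge0$. Hence
$$\operatorname{Im}\lambda_S=\langle\phi_1\phi_2|\tfrac{I-S}2\,\bar Z|\phi_1\phi_2\rangle=\frac{a_1+a_2-2\operatorname{Re}(\bar sb)}4 .$$
The real part $\operatorname{Re}\lambda_S$ is at least the probability $(1+|s|^2)/2$ of the symmetric outcome.

*Tail.* The kick and the weight together give $\lambda_{\rm tail}=1+i\,\mathbb E_{x_2}g_1$.

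Now $\lambda=(\lambda_E+4\lambda_S+\lambda_{\rm tail})/6$. In the imaginary part, $a_1$ and $\operatorname{Re}(\bar sb)$ cancel, leaving $(a_2+\mathbb E_{x_2}g_1)/6=\alpha/6$. The three real parts are at most $1$, and
$$\operatorname{Re}\lambda\ge\frac{3+3|s|^2-|b|^2}6\ge\frac13 .\tag{2}$$
Both played arms are within $\eta$ of the same request, so $|s|^2\ge1-\kappa$. Thus $\phi_1=s\phi_2+\phi^\perp$ with $\|\phi^\perp\|\le\sqrt\kappa$, and by (1),
$$|b|\le|a_2|+\sqrt\kappa\le|\alpha|+L^{-1/2}+\sqrt\kappa .$$
Substituting $|b|^2\le3(\alpha^2+1/L+\kappa)$ in (2) completes the proof. ∎

### A.2 Analysis of Theorem 4.2

**Lemma A.1.** *Fix the arms played in a run. Its output $U$ satisfies $\mathbb EU^2\le2$. Suppose also that all their means are within $w$ of $\tau$, and that $\beta=wL^{1/p}\le1$.*

1. *If all the means are at most $\tau$, then $\mathbb EU\le0$.*
2. *If all the means are at least $\tau+w/12$ and $L\kappa\le1$, then $\mathbb EU\ge c_0\beta$.*

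*The mirror images of both statements also hold.*

*Proof.* The factors of $W$ are independent, so (1) gives $\mathbb EU^2\le(1+\frac1{6L})^L\le2$.

Let $\alpha_j,\lambda_j$ belong to block $j$, and put $\varphi_j=\arg\lambda_j\in(-\pi/2,\pi/2)$. The $(1,0)$ entry starts at $1/2$, and $\operatorname{tr}(\sigma_y\rho)=2\operatorname{Im}\rho_{10}$. Therefore
$$\mathbb EU=\operatorname{Im}\prod_j\lambda_j=\Big(\prod_j|\lambda_j|\Big)\sin\sum_j\varphi_j .$$
By Lemma 4.1, $\tan\varphi_j$ lies between $\alpha_j/6$ and $\alpha_j/2$. Since $|\alpha_j|\le\beta/(2L)$, we have $\sum_j|\varphi_j|\le1/4$. This proves the first statement.

In the second case, $\tan\varphi_j\ge\beta/(144L)$. On $[0,1/4]$ we have $\arctan t\ge0.97t$ and $\sin t\ge0.98t$, so the sine is at least $\beta/160$. Moreover $|\lambda_j|\ge\max\{1/3,1-2/L\}\ge e^{-4/L}$. Hence $\mathbb EU\ge e^{-4}\beta/160\ge c_0\beta$. The argument is symmetric in the sign of the $\alpha_j$. ∎

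Call a batch *good* if more than half of its group averages differ from their expectations by less than $c_0\beta/2$. Expectations are conditional on the environment's randomness and the history before the batch. The *clean event* is that all completed batches are good.

All requests in a batch are the same. Under this conditioning, its played arms are therefore fixed and its runs are independent. By Chebyshev's inequality, each group fails with probability at most $1/4$. By Hoeffding's inequality, the batch fails with probability at most $e^{-G/8}\le\delta/T$. There are at most $T$ batches, so the clean event has probability at least $1-\delta$.

**Lemma A.2.** *Under the clean event, every active arm's interval contains its mean. Unless the horizon intervenes, a refinement at width $w$ shrinks the interval within $O(\Lambda(w^{-p}+\kappa^\nu w^{-2}))$ rounds.*

*Proof.* Assume inductively that $\mu(x)\in[\ell,\ell+w]$. Since $\eta\le w/12$, every played mean is within $w/12$ of $\mu(x)$, and so within $w$ of both thresholds.

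If $\mu(x)<\ell+w/4$, all played means are at most $\ell+w/3$. Lemma A.1 then gives $m_1<c_0\beta/2$, so the upper interval is not chosen. Symmetrically, the lower interval is not chosen if $\mu(x)>\ell+3w/4$. The new interval thus contains $\mu(x)$.

Suppose a pass with $L\kappa\le1$ is reached. If $\mu(x)\ge\ell+w/2$, all played means exceed the first threshold by at least $w/12$, so $m_1>c_0\beta/2$. Otherwise $m_2<-c_0\beta/2$ for the same reason. In both cases the stage ends.

A pass costs $O(\Lambda L/\beta^2)=O(\Lambda L^{-\nu}w^{-2})$ rounds. For $q=2$ there is a single pass, and the claim follows. For $q>2$ the costs grow geometrically, and the last pass has $L\ge\frac12\min\{w^{-p},1/\kappa\}$. The claim follows because $p\nu=2-p$. ∎

*Proof of Theorem 4.2.* Assume the clean event. A newly activated ball is all of $X$, so at each selection some active $x'$ has an optimal arm in its ball. For the selected arm $x$,
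$$\mu^*\le\mu(x')+w(x')\le\ell(x')+2w(x')\le\ell(x)+2w(x)\le\mu(x)+2w(x).$$
Thus $\Delta_x\le2w(x)$ whenever $x$ is selected, and $\Delta_x\le3w(x)$ at all times.

If $x,x'\in X_r$ are active and $x'$ was activated later, then at that moment $\mathcal D(x,x')>w(x)\ge r/3$. By doubling, $X_r$ contains $O(N_z(r))$ active arms.

An arm in $X_r$ is refined only at widths $w\ge r/2$, and these decrease geometrically. By Lemma A.2, its refinements take $O(\Lambda(r^{-p}+\kappa^\nu r^{-2}))$ rounds in total.

An arm requested permanently in step 2 has gap at most $24\eta$. Passing from requested arms to played arms adds at most $\eta T$. For any $r_0>0$, summing over $r=2^ir_0\le1$ with $i\ge0$ gives
$$R(T)\le(r_0+25\eta)T+O\Big(\Lambda\sum_r\big(r^{1-p-d_z}+\kappa^\nu r^{-1-d_z}\big)\Big).$$
Take $r_0=(\Lambda/T)^{1/(d_z+p)}+(\kappa^\nu\Lambda/T)^{1/(d_z+2)}$. If $d_z+p>1$, both sums are geometric and contribute $O(r_0T)$. Otherwise the first sum has $O(\log(eT))$ terms equal to $1$. ∎

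*Proof of Corollary 4.3.* Here $p=\nu=1$ and $\kappa\le4\eta$. The quantity $(\eta\Lambda/T)^{1/(d_z+2)}$ is a weighted geometric mean of $\eta$ and $(\Lambda/T)^{1/(d_z+1)}$. The middle term of Theorem 4.2 is therefore dominated by the other two. ∎

## Appendix B: Analysis of the Lower Bounds

Both constructions use oracles $\mathcal O(x,\xi)$ whose mean reward does not depend on a random parameter $\xi$. Each measurable function $\xi(\cdot)$ defines a fixed instance $\mathcal O_x=\mathcal O(x,\xi(x))$. In the *resampled process*, every round instead uses an independent copy of $\xi$.

**Lemma B.1.** *The supremum of the expected regret over the fixed instances is at least the expected regret in the resampled process.*

*Proof.* Partition the cube into cells of side $1/k$, and give each cell an independent copy of $\xi$. On records in which no cell is played twice, the two processes have the same law. Each played arm has conditional density at most $\eta^{-d}$, so the other records have probability at most $T^2(k\eta)^{-d}$. Let $k\to\infty$. ∎

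From now on we work with resampled processes and use the standard hidden-bump reduction. Fix $\epsilon\le1/16$ and a *null* process of constant mean, with law $\mathbb P_0$. The cube contains $K=\lfloor1/(2\epsilon)\rfloor^d$ disjoint open balls of radius $\epsilon$. Put
$$n=4T/K\le\min\{T/2,\ 4^{d+1}T\epsilon^d\}.\tag{3}$$
Under $\mathbb P_0$, some ball $B$ receives at most $T/K$ plays in expectation. Let $\mathcal A$ be the event that it receives more than $n$ plays, so that $\mathbb P_0(\mathcal A)\le1/4$. With $x_B$ its centre, put $f(x)=(1-\mathcal D(x,x_B)/\epsilon)_+$.

**Lemma B.2.** *Suppose an alternative process $\mathbb P_1$ agrees with the null outside $B$ and raises the mean at $x_B$ by at least $\epsilon/5$. If $|\mathbb P_1(\mathcal A)-\mathbb P_0(\mathcal A)|\le1/4$, its expected regret is at least $\epsilon T/20$.*

*Proof.* With probability at least $1/2$, at least $T/2$ plays fall outside $B$. Each has gap at least $\epsilon/5$. ∎

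To compare the probabilities of $\mathcal A$, stop the process just before its $(\lfloor n\rfloor+1)$-st call in $B$. Then $\mathcal A$ is the event of stopping, and every record contains at most $n$ calls in $B$. Also condition on the learner's seed and on the randomness of the displacements. Each $x_t$ is then a function of the finite measurement record. The bounds below are uniform in this conditioning.

We will use one moment estimate. If $y=M$ with probability $\pi$ and $y=0$ otherwise, then
$$\|y-\mathbb Ey\|_{L^q}\le M\pi^{1/q},\tag{4}$$
because $\pi(1-\pi)^q+(1-\pi)\pi^q\le\pi$ for $q\ge2$.

### B.1 Analysis of Theorem 5.1

*Construction.* Let $\Omega=\{0,1,2\}$, with rewards $0,M,M$, where $M=\kappa^{-1/q}$. Define
$$u=\sqrt{1-\tfrac\kappa2}\,|0\rangle+\tfrac{\sqrt\kappa}2(|1\rangle+|2\rangle),\qquad v=\tfrac1{\sqrt2}(|1\rangle-|2\rangle),\qquad J=vu^\dagger-uv^\dagger .$$
Fix a unitary $V$ with $V|0\rangle=u$. For a uniform sign $\xi$, let $\mathcal O(x,\xi)=e^{\xi\theta(x)J}V$. This prepares $\cos\theta\,u+\xi\sin\theta\,v$.

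For a small constant $c_1\le1/16$, put
$$\epsilon=c_1(\kappa^\nu/T)^{1/(d+2)},\qquad\theta_1=\sqrt\kappa/2,\qquad\gamma=\epsilon\kappa^{-\nu/2},\qquad\theta_0=\theta_1-\gamma .$$
The assumption on $\kappa$ gives $\epsilon\le c_1\kappa^{1/p}$, so $\theta_0\ge0$. The null has $\theta\equiv\theta_0$, and the alternative has $\theta=\theta_0+\gamma f$.

All amplitudes are nonnegative because $\tan^2\theta_1\le\kappa/2$. Any two oracles are within $2\theta_1=\sqrt\kappa$ in operator norm. The reward equals $M$ with probability
$$\tfrac\kappa2+(1-\tfrac\kappa2)\sin^2\theta\le\kappa,$$
independently of $\xi$. Hence $\mu\in[0,1]$, and (4) gives the noise condition.

The mean has Lipschitz constant at most $2M\theta_1\gamma/\epsilon=1$. The bump has height
$$M(1-\tfrac\kappa2)\sin(\theta_0+\theta_1)\sin\gamma\ge0.45\,M\theta_1\gamma\ge\epsilon/5 .$$

*Indistinguishability.* We use the purification method of noisy metrology (Fujiwara and Imai 2008). Purify the learner, keeping a copy of its record. Represent each sign by a fresh qubit in uniform superposition that is never used again. Round $t$ is then an isometry $W_0$ under the null and $W_1$ under the alternative.

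On records with no call in $B$ at round $t$, we have $W_0^\dagger W_1=I$. On the others, $W_0^\dagger W_1$ is a unitary conjugate of
$$\tfrac12\big(e^{\gamma f(x_t)J}+e^{-\gamma f(x_t)J}\big),$$
or a controlled version of it. This holds for both forward and inverse calls. The first-order terms cancel, so the operator is within $\gamma^2/2$ of $I$.

Let $\pi_t^i$ be the probability of a call in $B$ at round $t$ under hypothesis $i$. The round changes the inner product of the two purified states by at most $\frac{\gamma^2}2\sqrt{\pi_t^0\pi_t^1}$. Since $\sum_t\pi_t^i\le n$, the final inner product is within $n\gamma^2/2$ of $1$. By (3),
$$|\mathbb P_1(\mathcal A)-\mathbb P_0(\mathcal A)|^2\le n\gamma^2\le4^{d+1}c_1^{d+2}.$$
This is at most $1/16$ for small $c_1$. Lemmas B.2 and B.1 complete the proof. ∎

### B.2 Analysis of Theorem 5.2

*Construction.* Put
$$\epsilon=c_1T^{-1/(d+p)},\qquad M=\epsilon^{1-p},\qquad\gamma^2=\epsilon^p/2,\qquad N=(32T)^2 .$$
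By (3), we may choose $c_1\le1/16$, depending only on $d$, so that $n\gamma^2\le1/64$.

Let $\Omega=\{0,\dots,N\}$. Outcome $0$ has reward $0$, and every other outcome has reward $M$. For a hidden index $j\in\{1,\dots,N\}$, let
$$\mathcal O(x,\xi)=e^{\theta(x)(|j\rangle\langle0|-|0\rangle\langle j|)}\,(1\oplus\xi),$$
where $\xi$ is a Haar-random unitary on $|0\rangle^\perp$. The prepared state is $\psi=\cos\theta|0\rangle+\sin\theta|j\rangle$. The null has $\theta\equiv0$ and does not depend on $j$. The alternative $\mathbb P_j$ has $\theta=\gamma f$.

The mean $M\sin^2\theta$ has Lipschitz constant at most $2M\gamma^2/\epsilon=1$, and its peak lies in $[\epsilon/5,\epsilon/2]$. The noise condition follows from (4), since $M\gamma^{2/q}\le1$. Finally, $\mathrm{TV}(P_x,P_{x'})=|\mu(x)-\mu(x')|/M$ and $M\ge1$, so the instance is TV-Lipschitz.

*The averaged calls.* Treat every call as controlled, with control projectors $C_0,C_1$. Write $\Pi_0=|0\rangle\langle0|$ and $\Pi_\psi=|\psi\rangle\langle\psi|$, and set
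$$A=C_0\otimes I+C_1\otimes|\psi\rangle\langle0|,\qquad D_0=C_1\otimes(I-\Pi_0),\qquad D_\psi=C_1\otimes(I-\Pi_\psi).$$
Averaging over $\xi$ turns forward and inverse calls into the channels
$$\mathcal F_\psi(\rho)=A\rho A^\dagger+\operatorname{tr}_Q(D_0\rho D_0)\otimes\frac{I-\Pi_\psi}N,$$
$$\mathcal I_\psi(\rho)=A^\dagger\rho A+\operatorname{tr}_Q(D_\psi\rho D_\psi)\otimes\frac{I-\Pi_0}N .$$
We transform the alternative into the null in three steps. Errors are measured in trace distance $\frac12\|\cdot\|_1$.

*Step 1: simulate forward calls from copies of one state.* Let $\chi=\cos\gamma|0\rangle+\sin\gamma|j\rangle$. Replace each forward call in $B$ by the following procedure, which depends on $j$ only through one copy of $\chi$.

Measure the projector $D_0$. If that outcome occurs, replace $Q$ by $(I-\Pi_0)/N$. This differs from the second term of $\mathcal F_\psi$ by at most $1/N$.

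Otherwise, apply to the copy a measurement whose success operator is the contraction $\Pi_0+\frac{\tan\theta}{\tan\gamma}(I-\Pi_0)$. This operator sends $\chi$ to $\frac{\cos\gamma}{\cos\theta}\psi$. Swap the copy with $Q$ if the control is $1$, then test whether the copy register is $|0\rangle$, and discard it. If both measurements succeed, the operator applied to the learner is
$$A'=\cos\gamma\;C_0\otimes I+\frac{\cos\gamma}{\cos\theta}\,C_1\otimes|\psi\rangle\langle0| .$$
We have $\|A'-A\|\le\gamma^2/2$, and failure has probability at most $\sin^2\gamma$. One replacement therefore costs at most $\gamma^2+1/N$ on any input, including entangled ones. At most $n$ calls are replaced on any record, so the total cost is at most $n\gamma^2+T/N$.

*Step 2: replace the copies.* Replace the supply $\chi^{\otimes\lfloor n\rfloor}$ by $|0\rangle^{\otimes\lfloor n\rfloor}$. This costs at most $\sqrt{1-\cos^{2n}\gamma}\le\sqrt n\,\gamma$. When given $|0\rangle$, the procedure of Step 1 implements the null forward call exactly.

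*Step 3: replace the inverse calls.* We use the hybrid argument of Bennett et al. (1997). Let $\rho_t$ be the state of the null process before call $t$, including its record. The distance to the null is at most the sum over $t$ of the errors made by the two versions of round $t$ on input $\rho_t$.

The state $\rho_t$ does not depend on $j$. Let $\pi_{t,j}$ be its weight on $|j\rangle$ in $Q$, so that $\sum_j\pi_{t,j}\le1$. Projecting $Q$ onto $|j\rangle^\perp$ changes $\rho_t$ by at most $2\sqrt{\pi_{t,j}}$ in trace norm.

On the projected state, $\langle\psi|$ acts as $\cos\theta\,\langle0|$. Each of the two terms of $\mathcal I_\psi$ then differs from its null counterpart by at most $\gamma^2$ in trace norm, per unit of input trace. The error at round $t$ is thus at most
$$\gamma^2\,\mathbb P_0(\text{a call in }B\text{ at round }t)+2\sqrt{\pi_{t,j}} .$$
Summing over $t$ and averaging over $j$ gives at most $n\gamma^2+2T/\sqrt N$.

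*Conclusion.* Adding the three errors and removing the conditioning,
$$\frac1N\sum_{j=1}^N|\mathbb P_j(\mathcal A)-\mathbb P_0(\mathcal A)|\le\sqrt n\,\gamma+2n\gamma^2+\frac{3T}{\sqrt N}\le\frac18+\frac1{32}+\frac3{32}=\frac14 .$$
Some $j$ therefore satisfies the hypothesis of Lemma B.2, and Lemma B.1 completes the proof. ∎

### B.3 Analysis of Corollary 5.3

Every instance on the cube has $N_z(r)=O(r^{-d})$. Theorem 4.2 with $d_z=d$ and $\delta=1/T$ gives the upper bound.

For the lower bound, $\kappa\ge4\eta$ ensures that the class contains all TV-Lipschitz instances satisfying the noise condition. Theorem 5.2 gives the first term. Theorem 5.1 gives the second when $\kappa\ge T^{-p/(d+p)}$, and for smaller $\kappa$ the second term is at most the first.

For the third term, take Bernoulli rewards whose mean is the first coordinate of the arm. Whatever the request, the first coordinate of the played arm is uniform on a subinterval of $[0,1]$ of length at least $\eta$. Each round therefore has expected gap at least $\eta/2$. ∎
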